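# Opinion Fluctuations without Time Averages under Bounded Confidence in Social Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

In the clique bounded confidence model of Zhang, Yuan, Wang, Altafini and Shi, each node moves toward the average opinion of $m$ randomly selected nodes whenever that average is within a confidence bound. Opinions in this model may fluctuate forever. We ask whether a fluctuating opinion still has a long-run time average. First, for independent uniform initial opinions, we prove that time averages exist almost surely on the event that at most one node keeps moving. Next, we show that they need not exist in general. Fix any clique size $m\ge2$ and any mixing parameter, let cliques be selected uniformly, and take the network large enough and the confidence bound small enough. Then, for almost every initial profile in a nonempty open set, almost surely all but a bounded number of nodes have no time average. Moreover, for every opinion in a certain interval, there are times at which these nodes have spent almost their entire history near that opinion. Three moving nodes suffice for this behavior.

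## 1. Introduction

Models of opinion dynamics are usually classified by their long-run behavior. Repeated averaging over a connected network leads to consensus [1]. Under bounded confidence, where peers ignore opinions too far from their own, the typical outcome is a collection of clusters [2, 3, 4].

A third possibility is permanent fluctuation. In linear gossip models with stubborn or prejudiced agents, opinions need not converge, but their time averages do [5, 6]. A long observation of such a society therefore reveals a well-defined average opinion for each member.

Zhang, Yuan, Wang, Altafini and Shi [7] found fluctuations in a model with no stubborn agents, in which all nodes follow the same rule: compare one's opinion with the average of a random clique, and compromise if the two are close. In their constructions one node moves between clique averages while the others stay fixed.

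In this paper, we ask whether fluctuations in this model have time averages. When a single node keeps moving, we prove that they almost surely do. In general they do not. For every clique size $m\ge2$ and every mixing parameter, with uniform clique selection, sufficiently many nodes and a sufficiently small confidence bound, time averages diverge for almost every initial profile in an open set. The divergence can involve nearly the whole network, and averaging over time may remove only an arbitrarily small share of the oscillation.

Section 2 gives the model and the questions, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Problem Definition

### 2.1 The Social Network Model

We use the model of [7]. The node set is $\mathrm V=\{1,\dots,n\}$, and a *clique* is an $m$-element subset of $\mathrm V$, where $2\le m\le n$. At time $t$, node $i$ selects a clique $\mathcal N_i(t)$, which may contain $i$, and observes
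$$\mathbf y_i(t)=\frac1m\sum_{j\in\mathcal N_i(t)}x_j(t).$$
Given a mixing parameter $0<\delta<1$ and a confidence bound $\eta>0$, all nodes update by
$$
x_i(t+1)=\begin{cases}(1-\delta)x_i(t)+\delta\,\mathbf y_i(t),&|x_i(t)-\mathbf y_i(t)|\le\eta,\\ x_i(t),&\text{otherwise.}\end{cases}\tag{1}
$$
In the first case we say that the selection is *accepted*. We refer to the following assumptions.

**A1.** Selections are independent across nodes and times, and independent of $x(0)$. Each node uses a fixed law that gives positive probability to every clique.

**A1′.** A1 holds and each of these laws is uniform.

**A2.** The initial opinions are independent and uniform on $[0,1]$.

### 2.2 Related Work

The closest work is [7], which establishes fluctuation with positive probability when $m\ge4$, $m<n<2m-1$ and $\eta$ is small. Related rules with several sampled peers are studied in [8, 9]. Even for $m=2$, rule (1) differs from the Deffuant-Weisbuch rule, since a node may respond to the midpoint of two other nodes.

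Non-convergent trajectories were recently found in heterogeneous Hegselmann-Krause models [10, 11]. Those examples are periodic or asymptotically periodic, so they have time averages. We know of no earlier bounded confidence model in which time averages are shown to diverge for a set of initial profiles of positive measure.

In dynamical systems, the absence of time averages is called historic behavior [12]. Our mechanism follows the idea of Bouchaud's trap model [13], in which one holding time can dominate the entire past; for independent holding times of infinite mean, see Kesten [14]. Here the traps must be created by the averaging rule, and their holding times are dependent. To control this dependence we exclude a null set of thresholds, in the spirit of work on deterministic piecewise contractions [15].

### 2.3 Problems of Interest

**Example 1.** Take $n=4$, $m=3$, $\eta=0.05$ and $x(0)=(0,\,0.1,\,0.5,\,1)$. Only node 3 ever moves. The clique $\{1,3,4\}$ pulls it toward $0.5$, and $\{2,3,4\}$ pulls it toward $0.55$. Its opinion does not converge, but under A1′ its time average converges to $0.525$. $\square$

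This suggests two questions.

- **Q1.** Do time averages exist whenever, as here, a single node keeps moving?
- **Q2.** Do they exist almost surely in general? If not, how many nodes can be affected, and how strongly?

## 3. Main Results

### 3.1 Existence of Time Averages

**Definition 1.** A trajectory *has time averages* if $\frac1T\sum_{t<T}\phi(x(t))$ converges for every continuous $\phi:\mathbb R^n\to\mathbb R$.

**Theorem 1.** *Assume A1 and A2. For all $2\le m\le n$, $\delta$ and $\eta$, almost surely on the event that at most one node changes its opinion infinitely often, the trajectory has time averages.*

### 3.2 Fluctuations without Time Averages

**Theorem 2.** *Let $m\ge2$, $0<\delta<1$ and $0<\varepsilon<1$. There are $n_0$ and $\eta_0>0$, depending only on $m,\delta,\varepsilon$, such that the following holds under A1′ for all $n>n_0$ and $0<\eta\le\eta_0$.*

*There exist a nonempty open set $U\subset(0,1)^n$, a set $\mathrm V_c$ of $n-n_0$ nodes, and intervals $I\subset I'$ with*
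$$|I|\ge\max\{\eta/\varepsilon,\ (1-\varepsilon)|I'|\},$$
*such that for Lebesgue-almost every $x(0)\in U$, almost surely:*

*(i) at most two nodes outside $\mathrm V_c$ ever move, and $x_i(t)\in I'$ for all $i\in\mathrm V_c$ and all $t$;*

*(ii) for every $y\in I$,*
$$\liminf_{T\to\infty}\ \frac1T\sum_{t<T}\ \max_{i\in\mathrm V_c}|x_i(t)-y|=0 .$$

Since $U$ has positive measure, we obtain a negative answer to Q2.

**Corollary 1.** *Assume A1′ and A2, with parameters as in Theorem 2. With positive probability, for each of $n-n_0$ nodes, the averages $\frac1T\sum_{t<T}x_i(t)$ accumulate at every point of $I$. For $n=n_0+1$, this happens with at most three nodes ever moving.*

### 3.3 Further Discussions

The construction has three active parts. A *walker* moves along a ladder of clique averages. A *keeper* follows the walker when they are close, and it belongs to a clique whose average forms a gate at the end of the ladder. A *crowd*, the set $\mathrm V_c$, also follows the walker when close, and influences no other node.

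The keeper's opinion sets the width of the gap in front of the gate. If that width is just below $\eta$, the walker can cross but takes very long to return. Meanwhile the keeper and the crowd remain where they were left. No tuning of the initial opinions is needed, because the keeper's own fluctuations bring the width arbitrarily close to $\eta$.

We have not optimized $n_0$ or $\eta_0$, and the probability supplied by our construction is very small. We make no claim about typical initial profiles.

## 4. Conclusions

Under uniform initial opinions, a single fluctuating node almost surely has time averages. For uniform clique selection and suitable $n$ and $\eta$, three moving nodes can destroy them with positive probability. We leave open the case of exactly two moving nodes, and the question of whether the law of $x(t)$ always converges.

# Appendix

We use the martingale strong law, Lévy's zero-one law, and the conditional Borel-Cantelli lemma [16]. The last states that, for events $E_i\in\mathcal F_i$, almost surely infinitely many $E_i$ occur if and only if $\sum_i\mathbb P(E_i\mid\mathcal F_{i-1})=\infty$. We also use Harris's inequality [17]: decreasing events in independent Bernoulli trials are positively correlated.

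## A. Proof of Theorem 1

Rule (1) commutes with scaling $x$ and $\eta$ together. By Fubini's theorem, it suffices to treat every fixed $x(0)\in\mathbb R^n$ and almost every $\eta$. The profiles reachable from $x(0)$, for any $\eta$, form a countable set. We may therefore fix a profile, hold all nodes except $i$ at their values, and prove that the resulting chain $z(t)$ of node $i$ has time averages almost surely.

Let $y_S$ be the mean opinion of $S\setminus\{i\}$, and let $\kappa_S=|S\setminus\{i\}|/m\in[1/2,1]$. The clique $S$ is *enabled* at $z$ if $\kappa_S|z-y_S|\le\eta$. It then acts by
$$f_S(z)=y_S+(1-\delta\kappa_S)(z-y_S),$$
and remains enabled. Each $f_S$ contracts by at least the factor $\bar\lambda=1-\delta/2$.

**Step 1.** We show that for almost every $\eta$ and each $S$, almost surely, all trajectories starting close enough to $y_S$ make the same decisions and approach each other, when driven by the same selections.

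Choose $j_0$ with $\bar\lambda^{j_0}<1/2$. Suppose a composition of at least $j_0$ maps sends one boundary point $y_{S'}\pm\eta/\kappa_{S'}$ to another. This is a nontrivial linear equation in $\eta$, so it can happen for only countably many $\eta$.

Fix any other value $\eta_*$ and an integer $\ell$. For an open interval $H\ni\eta_*$, call $z$ *doubtful* if $\kappa_{S'}|z-y_{S'}|\in H$ for some $S'$. If $H$ is small, no composition of between $j_0$ and $\ell$ maps sends a doubtful point to a doubtful point.

Fix the selections, start at $y_S$, and let $z_j$ be the position after $j$ accepted selections. Among any $\ell$ consecutive $z_j$, at most $j_0$ are doubtful. As $\eta$ ranges over $H$, the next accepted selection has one possibility at a non-doubtful point. At a doubtful point it has at most $\binom nm+1$, because the sets of enabled cliques are nested. For large $\ell$, it follows that $z_j$ takes at most $C\bar\lambda^{-j/2}$ values.

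Thus the set of $\eta\in H$ for which
$$\big|\kappa_{S'}|z_j-y_{S'}|-\eta\big|<\zeta\bar\lambda^j\quad\text{for some }j,S'$$
has measure $O(\zeta)$. Let $\zeta\to0$, apply Fubini's theorem, and use countably many intervals $H$. Since perturbations shrink at least as fast as $\bar\lambda^j$, the claim follows. In particular, no point reachable from any $y_S$ is a boundary point.

**Step 2.** Write $S\to S'$ if $S'$ is enabled at some point reachable from $y_S$. The same selections then work from all points near $y_S$, and repeating $S'$ leads arbitrarily close to $y_{S'}$. Hence the relation is transitive. Call $S$ *terminal* if $S\to S'$ implies $S'\to S$.

Let $S$ be terminal and let $X$ be the set of points reachable from $y_S$. For each $\gamma>0$, from every $z\in X$, some sequence of selections of length independent of $z$ leads within $\gamma$ of $y_S$. Run two copies independently until both are within $\gamma$ of $y_S$, and then use common selections. By Step 1, they stay within $2\gamma$ of each other with probability tending to one as $\gamma\to0$.

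Let $P$ be the transition operator and let $\phi$ be continuous. The coupling shows that the oscillation of $P^t\phi$ on $X$ tends to zero. Its supremum is nonincreasing and its infimum is nondecreasing, so $P^t\phi$ converges uniformly on $X$ to a constant. For fixed $r$, the averages of $\phi(z(t+r))-P^r\phi(z(t))$ tend to zero by the martingale strong law. Hence the chain started at $y_S$ has time averages.

From an arbitrary start, either no clique is enabled and $z$ is constant, or some clique is enabled at all times. In the second case the chain almost surely comes within $\gamma$ of some terminal $y_S$. By Step 1, it is then asymptotic to a trajectory from $y_S$ with probability tending to one as $\gamma\to0$. $\square$

## B. A Reduced System

### B.1 Definition

Put $\lambda=1-\delta$, $s=1-\delta/4$ and $h=\lambda/16$. Choose $L$ so large that $a_L\ge2m+20$ below, and set $K=16(L+2)$. The integer $N$ will be chosen in Lemma 4.

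The walker has opinion $u$ and the keeper has opinion $v$. The walker has $M=N+L+K+1$ targets, with the following nominal values.

- A *left bunch* $\ell_1,\dots,\ell_N$, all equal to $0$.
- *Rungs* $a_1=s$, $\ a_j=2s+(j-2)h$ for $2\le j\le L-1$, and $a_L=a_{L-1}+1-h/2$.
- A *gate* $b=\beta+v/m^2$, where $\beta=a_L+1-9/(4m^2)$.
- A *right bunch* $d_1,\dots,d_K$, all equal to $a_L+5/4$.

Parameters are *admissible* if each of $\ell_i,a_j,\beta,d_i$ is within $\sigma$ of its nominal value. The confidence bound is $\rho\in(1-\sigma,1+\sigma)$. Here $\sigma>0$ depends only on $m,\delta$ and is small enough to preserve the strict inequalities used below.

Let $p=1/\binom nm$. At each step the walker selects each target with probability $p$, and otherwise selects none. It moves a fraction $\delta$ toward the selected target if that target is *visible*, that is, within $\rho$ of $u$. Independently, with probability $p$, the keeper selects $u$, and moves a fraction $\delta$ toward it if $|u-v|\le m\rho$.

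Each crowd member, with opinion $w_i$, follows the same rule as the keeper. It may also select, and move toward, an average of $m$ crowd opinions. The crowd does not affect $(u,v)$.

Write $A=a_L$. The *slack* of the gate is
$$e=A+\rho-b=(\theta-v)/m^2,\qquad \theta=m^2(A+\rho-\beta)=9/4+O(m^2\sigma).$$
For $v\ge-\sigma$ we have $e<3/5$. When $e>0$, the *depth* is the integer $k\ge0$ with $\lambda^{k+1}<e\le\lambda^k$. The following facts are immediate from the positions of the targets.

**(G1)** While $u<A$, the right bunch is invisible, and the gate is visible exactly when $u\ge A-e$. While $u>A-1$, the keeper cannot move if $v<\theta$, and otherwise it stays at or above $\theta$. Hence
$$\Omega=\{-\sigma\le u,v<A\}\ \cup\ \{A\le u\le\max_i d_i,\ -\sigma\le v<\theta\}$$
is invariant. We only consider states in $\Omega$.

**(G2)** Call a state *trapped* if $u>A+\rho$, and *free* otherwise. In a trapped state, the visible targets are exactly the gate and the right bunch, and all are within $9/10$ of $u$.

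A *sojourn* is a maximal run of trapped times. A *visit* is a maximal run of times with $u>A-1$, and its first time is an *arrival*. By (G1), a visit can contain a sojourn only if $e>0$ at its arrival, and then the depth is constant during the visit.

### B.2 Embedding in the Clique Model

**Lemma 1.** *There is $n_0$, determined by $m,L,N$, with the following property. For each $n>n_0$ there is a nonempty open set $U_0\subset\mathbb R^n$ on which (1), under A1′ and with any bound $\rho\in(1-\sigma,1+\sigma)$, is the reduced system with admissible parameters and a crowd of size $n-n_0$. All other nodes stay fixed. The opinions lie in an interval independent of $n$.*

*Proof.* Besides the walker, keeper and crowd, introduce *helpers*, each belonging to exactly one of the following *designed* cliques.

- Each constant target is a clique of $m$ helpers, owned by the walker.
- The gate consists of the keeper and $m-1$ helpers, and is owned by the walker.
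- The keeper owns a clique consisting of the walker and $m-1$ helpers.
- The crowd members jointly own one further clique, consisting of the walker and $m-1$ helpers.

Let $n_0$ be the number of helpers plus two. Assign coarse positions $X_i$, using one common variable for the crowd. For each designed clique $S_g$, require
$$F_g:=mX_{\text{owner}}-\sum_{j\in S_g}X_j=0 .$$
We claim that, for a generic solution, $F:=mX_i-\sum_{j\in S}X_j$ vanishes only when $i$ owns $S$, or when $i$ and all of $S$ are in the crowd.

Let $m\ge3$. If $F$ vanishes on all solutions, then $F=\sum_g\alpha_gF_g$. Each designed clique has a helper other than $i$, so $\alpha_g\in\{0,1\}$. If $\alpha_g=1$, all helpers of $S_g$ lie in $S$. Since $2(m-1)>m$, this occurs for at most one $g$. The cases $F=F_g$ and $F=0$ are the two listed ones.

Let $m=2$. Put the walker at $0$, the keeper at $Y$ and the crowd at $Z$. The helpers are then at $-Y$, $2Y$, $2Z$ and pairs $\pm Y_g$, where $Y,Z,Y_g$ are independent variables. The nonconstant three-term progressions are $(-Y,0,Y)$, $(0,Y,2Y)$, $(0,Z,2Z)$ and $(-Y_g,0,Y_g)$. These are exactly the designed relations, which proves the claim.

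Write $x_i=X_i+\xi_i$. Let $\Sigma_g,\Sigma_k,\Sigma_c$ be the sums of the helper displacements in the gate, the keeper's clique and the crowd's clique. Put
$$u=\xi_{\rm walker},\qquad v=m\xi_{\rm keeper}-\Sigma_k,\qquad w_i=m\xi_i-\Sigma_c,\qquad \beta=\Sigma_k/m^2+\Sigma_g/m .$$
The constant targets are the mean displacements of their cliques. In these coordinates the listed interactions are those of B.1.

Take a nonempty open set of uniformly bounded displacements with admissible parameters, $|\Sigma_c|<1/2$, and $u,v,w_i\in(0,1/2)$. In the reduced system $(u,v)\in\Omega$ and $w_i\in[-\sigma,\max_jd_j]$ at all times, so displacements stay bounded. Multiply the coarse positions by a large constant independent of $n$. By induction on time, every unlisted selection is then rejected. $\square$

### B.3 Steering and Sojourns

Call a step a *signal* if the walker or the keeper selects a designed clique that it owns. The signals form an i.i.d. sequence. **Until D.3, time counts signals.** A signal is *lone* if only one of the two nodes makes such a selection, and a *word* is a finite sequence of lone signals. A lone selection from the left bunch is *fast*. All other signals are *slow*.

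In B.3 and Appendix C, positive constants $c,C$ depend only on $m,\delta,L$. In particular, they do not depend on $N$ or $n$.

The walker's cliques are disjoint, so $Mp\le1/2$. Each specified lone signal therefore has probability between $p/2$ and $p$ per original step. Consequently:

- each lone signal has probability at least $1/(2M+2)$;
- a signal is slow with probability at most $C/N$, and given that it is slow, each slow lone signal has probability at least $c$;
- given that a signal is not a lone selection from either bunch, each remaining lone signal has probability at least $q=1/(2L+4)$.

Also, the walker's successive selections from any fixed set of targets are independent and uniform on that set.

**Lemma 2.** *(i) From any free state, a word through free states brings $u$ within any prescribed distance of any rung, or of $\ell_1$. The keeper can either be left unmoved or be brought equally close. The length is bounded in terms of the distance and $m,\delta,L$.*

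*(ii) Let $P\subset[2,A-2]$ be a closed interval of length $1/2$. For $u,y\in P$, some word of $k$ rung selections brings $u$ within $\lambda^k$ of $y$, while keeping it within $1/8$ of $P$.*

*Proof.* (i) Some rung is visible from every free state, and consecutive points of $\ell_1,a_1,\dots,a_L$ are less than $1-\sigma$ apart. Pass from one to the next by repeated selections. To carry the keeper, first go to the rung nearest $v$, and insert repeated keeper selections after each stage.

(ii) Choose a rung $a$ within $2h$ of $y$, on the side away from the center of $P$. The preimage of $y$ under the move toward $a$ is $y+(\delta/\lambda)(y-a)$. This shifts $y$ in the direction of the center by at most $1/8$, so it lies in $P$. Repeat $k$ times and read the rungs in reverse order. All of them are within $1/8$ of $P$, so all the selections are accepted. The initial error contracts by $\lambda^k$. $\square$

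Write $G_k=(K+1)^k$.

**Lemma 3.** *(i) Given the past at an arrival of depth $k$, the visit contains a sojourn with probability at most $C2^{-k}$.*

*(ii) From $A-h/4<u<A$ at depth $k$, a sojourn begins before the visit ends with probability at least $c2^{-k}$.*

*(iii) Given its starting state, a sojourn of depth $k$ has mean length at most $CNG_k$. For each $R$, its length is at least $RG_k$ with probability at least $c_R>0$, independent of $k$.*

*Proof.* (i) Consider the period from the arrival until the gate is first accepted or the visit ends. Only rungs are accepted in this period, and $a_{L-1}$ is always visible. A bounded word of rung selections ends the visit, so the period contains at most $C$ slow signals on average.

At the arrival, and after any move toward a rung other than $a_L$, we have $A-u\ge\min\{\lambda,\delta/2\}$. To reach $u\ge A-e$, the walker thus needs a run of at least $k-C$ selections of $a_L$ with no intervening selection of $a_{L-1}$. A union bound over the slow signal that starts this run proves (i).

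(ii) Until the gate becomes visible, only $a_{L-1}$ and $a_L$ are visible. With probability $2^{-k-1}$, the next $k+1$ selections from these two are all $a_L$. This makes the gate visible. A bounded word of gate selections followed by right-bunch selections then traps the walker. Fast signals are rejected throughout.

(iii) The accepted selections are uniform on the gate and the $K$ right-bunch targets. A run of $k+1$ gate selections gives $u-b<e$ and ends the sojourn. The mean number of accepted selections needed for such a run is at most $2G_{k+1}$. Each takes at most $CN$ signals on average.

For the lower bound, the first accepted selection is from the right bunch with probability at least $1/2$. After any right-bunch move, $u-b\ge\delta/5$. Leaving therefore requires a run of at least $k-k_0$ gate selections, with $k_0$ depending only on $\delta$. For $k>k_0$, Harris's inequality shows that no such run starts among the next $\lceil RG_k\rceil$ accepted selections with probability at least
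$$(1-1/G_{k-k_0})^{\lceil RG_k\rceil}\ge c_R .$$
For $k\le k_0$, prescribe $\lceil RG_k\rceil$ right-bunch selections. $\square$

## C. Stability of the Reduced System

Different sojourns are not independent. The next lemma supplies the substitute we need. Let $z^*=(\ell_1,\ell_1)$.

**Lemma 4.** *If $N$ is large enough in terms of $m,\delta,L$, the following holds for all $n>n_0$, all admissible parameters and almost every $\rho$. There is a neighborhood $B$ of $z^*$ in $\Omega$ such that, with probability at least $7/8$, every trajectory from $B$ is trapped at the same times as the trajectory from $z^*$ driven by the same signals, and corresponding depths differ by at most one.*

*Proof.* Start at $z^*$. The *tests* of a state are the $M$ distances from $u$ to its targets, together with $|u-v|/m$. Let $\mu_t$ be the distance from $\rho$ to the nearest test at time $t$.

With the accept/reject decisions held fixed, each step is an affine map whose linear part has maximum norm at most one. Let $\Phi_t$ be the product of these linear parts up to time $t$. We will prove that
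$$\sup_t\|\Phi_t\|/\mu_t<\infty\quad\text{almost surely.}\tag{2}$$

**Step 1. A lower bound on $\mu_t$.** Call a time *critical* if a selection with test greater than $1-\sigma$ is accepted. A *record* consists of marked times $0\le t_1<\dots<t_r=t$, with two decision bits at each. Given the signals, a record determines a state at time $t$ without reference to $\rho$. At marked times use the bits, and at other times accept exactly when the test is at most $1-\sigma$.

If all critical times before $t$ are marked and the bits are correct, this is the true state. Call such a record *valid*.

With $t_0=-1$, give a record the weight
$$\omega=\prod_{i=1}^r\frac1{16(t_i-t_{i-1})^2}.$$
The weights of all records sum to less than one. So the set of $\rho$ within $\zeta\omega$ of a test of some record has measure at most $2(M+1)\zeta$. By Fubini's theorem, for almost every $\rho$ there is almost surely a $\zeta>0$ such that
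$$\mu_t\ge\zeta\omega\quad\text{for every valid record ending at }t.\tag{3}$$

Divide time into *cycles*. A cycle consists of a *rest phase*, with $u\le a_1$, followed by an *away phase*, with $u>a_1$. Let $D_i$ be the length of cycle $i$ and $Z_i$ its number of critical times. Mark the critical times, the last time of each completed cycle, and $t$. For $t$ in cycle $j$, (3) gives
$$\log(\zeta/\mu_t)\le\sum_{i\le j}(Z_i+1)\log(16D_i^2).\tag{4}$$
The estimates in Steps 2 and 3 are conditional on the past at the start of the cycle.

**Step 2. The variable $Z_i$ has a geometric tail, uniformly in $N$.** In the rest phase, moves toward the left bunch or $a_1$ are not critical. Any other accepted walker selection is a rung $a_j$ with $j\ge2$. It gives
$$u\ge a_2-\lambda\rho>\rho+\sigma,\tag{5}$$
which ends the phase and makes the left bunch invisible. During the rest phase, $\max\{v,a_1\}$ never increases, and each critical keeper move lowers it by at least $\delta/2$. So this phase has at most $C$ critical times.

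From a free state in the away phase, consider the following *descent*. Use rungs $a_j$ with $j\ge2$ until $u\le a_1+\rho$. Then select $a_1$ a sufficiently large fixed number of times, and finish with a fast signal. This ends the cycle.

Intervening fast signals are rejected in the first part of the descent, and can only lower $u$ in the second. We therefore need to prescribe only boundedly many slow signals and the final fast one. For large $N$, the descent succeeds with probability at least $c$.

Between consecutive slow signals, at most one fast signal is critical, because after a left-bunch move $u\le\lambda\rho+\sigma$. Hence an attempted descent, abandoned at its first deviation, contains at most $C$ critical times. By (G2), no trapped time is critical. Repeating attempts proves the claim.

**Step 3. We have $\mathbb E\log^4(16D_i^2)\le C\log^4N$.** From every free state, a bounded word ends the cycle. Thus the expected number of free times in a cycle is at most $N^C$. The same bound holds for the numbers of arrivals and sojourns.

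By Lemma 3, a sojourn of depth at least $k$ occurs with probability at most $N^C2^{-k}$. The shallower sojourns have total mean length at most $N^CG_k$. Markov's inequality gives
$$\mathbb P(D_i>2^kG_k)\le N^C2^{-k},$$
which proves the claim.

By Steps 2 and 3, each summand in (4) has conditional second moment at most $C\log^2N$. The martingale strong law shows that, almost surely, the right side of (4) is at most $Cj\log N$ for all large $j$.

**Step 4. Contraction.** At the start of an away phase, (5) holds. If $v>1+s$, a bounded word using the keeper and rungs $a_j$, $j\ge2$, carries the keeper near $a_2<1+s$. Fast signals are rejected during this word. Follow it with a descent. Thus, with conditional probability at least $c$, the next cycle begins with $v\le1+s$. In that case every keeper selection in its rest phase is accepted.

Fix $j_1$ with $\lambda^{j_1}\le1/4$. With probability $1-O(N^{-1/2})$, each of the next $\lfloor\sqrt N\rfloor$ slow signals is directly preceded by $j_1$ fast ones. Then $a_2$ is invisible at each of these slow signals, so the rest phase lasts through all of them. With probability tending to one as $N\to\infty$, at least $c\sqrt N$ of them are lone keeper selections.

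A fast signal followed by a keeper selection has linear part
$$\begin{pmatrix}\lambda&0\\ \delta\lambda&\lambda\end{pmatrix},\qquad\text{of norm }1-\delta^2 .$$
So each successive pair of cycles contracts by $e^{-c\sqrt N}$ with conditional probability at least $c$. Almost surely, for $t$ in cycle $j$ and all large $j$,
$$\|\Phi_t\|\le e^{-cj\sqrt N}.$$
Choose $N$ so that $c\sqrt N>C\log N$. Together with (4) and Step 3, this proves (2).

**Step 5. Nearby trajectories.** Choose $B$ so small that, with probability at least $7/8$,
$$\|\Phi_t\|\,\|z-z^*\|\le\delta\mu_t/4\qquad\text{for all }z\in B\text{ and all }t.$$
The tests are 2-Lipschitz. By induction, the two trajectories make the same decisions and stay within $\delta\mu_t/4$ of each other. Since $|u-A-\rho|\ge\mu_t$, they are trapped at the same times.

Just after a sojourn, $b<u\le A+\rho$, so the test for $a_L$ gives $\mu_t<e$. The two slacks therefore differ by at most $\delta e/4$, and their depths differ by at most one. $\square$

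## D. Proof of Theorem 2

Fix $N$, $n$, admissible parameters and $\rho$ as in Lemma 4. Constants may now depend on all of these, but not on the depth or the state.

### D.1 Reaching a Deep Sojourn

Number the free times $0,1,2,\dots$. Let $\nu_k$ be the index of the free time that directly precedes the first sojourn of depth at least $k$.

**Lemma 5.** *From any free state, $\mathbb E\nu_k\le C(k+1)(2/q)^k$.*

*Proof.* It suffices to consider large $k$. By Lemma 2, a bounded word brings both $u$ and $v$ within $\delta/100$ of $\theta$. Then
$$y=\frac{\theta-m^2\lambda^k/2-\lambda v}{\delta}\in[2,5/2].$$
Use Lemma 2(ii) to bring $u$ within $\lambda^k$ of $y$. Both bunches are invisible during these $k$ moves, so this stage succeeds with probability at least $q^k$.

One keeper selection now gives $e\in[\lambda^k/4,\,3\lambda^k/4]$. The depth is between $k$ and $k+C$. Lead the walker to $(A-h/4,A)$ without moving the keeper, and follow the procedure in Lemma 3(ii).

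The whole attempt succeeds with probability at least $c(q/2)^k$. If abandoned at its first deviation, it uses $O(k)$ signals on average. Repeat attempts, restarting at the next free time. $\square$

### D.2 Sojourns Comparable with the Whole Past

**Lemma 6.** *From every state in $\Omega$, almost surely there is $H<\infty$ such that infinitely many sojourns start by time $HG_k$, where $k$ is the depth of the sojourn.*

*Proof.* Start first at $z^*$. Let $J_k\ge1$ be the least integer with $\mathbb P(\nu_k\le J_k)\ge1/2$. Put $Q=4/q$, so that $K=2Q$. By Lemma 5, $J_k/Q^k\to0$. Hence there are infinitely many $k$ such that
$$J_k/J_l\le Q^{k-l}\qquad(0\le l\le k).\tag{6}$$

We have $\mathbb P(\nu_l\ge J_l)>1/2$. By Lemma 4, from any point of $B$, with probability at least $3/8$ none of the first $J_l$ free times is followed by a sojourn deeper than $l$. By Lemma 2(i), the same holds from every free state with probability at least $c$.

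Apply this again after each such sojourn. In any block of $J_l$ free times, the number of sojourns deeper than $l$ then has a geometric tail, and mean at most $C$.

Take $k$ satisfying (6). Consider the free times $0,\dots,J_k$ together with the sojourns of depth less than $k$ that follow them. By Lemma 3(iii), their total expected length is at most
$$C(J_k+1)+C\sum_{l<k}(Q^{k-l}+1)\,G_{l+1}\le C'G_k,$$
because $K+1>2Q$. By Markov's inequality and the definition of $J_k$, with probability at least $1/4$ a sojourn of depth at least $k$ starts by time $4C'G_k$.

This holds for infinitely many $k$, so the event in the lemma has probability at least $1/4$ from $z^*$. By Lemma 4, it has probability at least $1/8$ from every point of $B$. The event is invariant under time shifts, and $B$ is reached from every state with probability at least $c$. Lévy's zero-one law shows that the event has probability one. $\square$

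### D.3 Placing the Crowd

Let $T_i$ be the number of signals up to the $i$-th arrival, and let $k_i$ be the depth at that arrival. Let $\mathcal F_i$ be the history of the whole network up to then. For a positive integer $H$, set
$$W_i=2^{-k_i}\,\mathbf 1\{T_i\le HG_{k_i}\},$$
with $W_i=0$ if $e\le0$. Lemma 6, Lemma 3(i) and the conditional Borel-Cantelli lemma give, almost surely,
$$\sum_iW_i=\infty\quad\text{for some }H.\tag{7}$$

Fix $w\in[3,A-m-3]$, $0<\gamma<1$ and $R\ge1$. Consider the following program in the original time steps, started at an arrival. A node is kept idle by selecting a clique that it always rejects, and the keeper is idle throughout.

1. Lead the walker rung by rung to $a_L$, down to $a_1$, and back to the rung nearest $w$. Then use Lemma 2(ii) to bring it within $\gamma/2$ of $w$. After each stage, let every crowd member select its designed clique sufficiently many times.
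2. With the crowd idle, lead the walker to $(A-h/4,A)$.

Every crowd opinion is within $1.3$ of a rung, and $m\rho>1.9$. So the first part collects all crowd members and leaves them within $\gamma$ of $w$. The program has bounded length and probability at least $c$, with constants now also depending on $\gamma$. It does not change the depth.

Let $E_i$ be the event that $W_i>0$, the program is carried out from arrival $i$, a sojourn begins before the then current visit ends, and this sojourn lasts at least $RG_{k_i}$ signals. By Lemma 3(ii) and (iii),
$$\mathbb P(E_i\mid\mathcal F_i)\ge c_{R,\gamma}W_i .$$
Also, $E_i\in\mathcal F_{i+r}$ for a fixed integer $r$. Apply the conditional Borel-Cantelli lemma along each residue class modulo $r$. On the event (7), infinitely many $E_i$ occur.

On $E_i$, from the end of the program to the end of the sojourn, we have $u>A-1$. The crowd therefore rejects its designed clique. Averages within the crowd keep all its opinions within $\gamma$ of $w$.

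This period lasts at least $RG_{k_i}\ge RT_i/H$ original steps. If $\pi$ is the probability that an original step is a signal, the strong law shows that the program ends by original time $2T_i/\pi$ for all large $i$. Hence
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\max_{j\in\mathrm V_c}|w_j(t)-w|\le\gamma+\frac{2H(A+2)}{\pi R},$$
where $t$ is original time. Let $R\to\infty$ and $\gamma\to0$ along sequences, and let $w$ range over a countable dense set. The left side is 1-Lipschitz in $w$. So, almost surely, it vanishes for every $w\in[3,A-m-3]$.

### D.4 Completion of the Proof

We have proved this conclusion for every profile in the set $U_0$ of Lemma 1 and almost every $\rho$. By Fubini's theorem, there is one $\rho\in(1-\sigma,1+\sigma)$ for which it holds for almost every profile in $U_0$.

Multiply all opinions by $\eta/\rho$ and translate them. For $\eta\le\eta_0$, with $\eta_0$ independent of $n$, this maps $U_0$ onto an open set $U\subset(0,1)^n$.

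Let $A_0$ be the nominal value of $a_L$. In the crowd coordinate $m\xi_i=w_i+\Sigma_c$, take
$$I=[4,\ A_0-m-4],\qquad I'=[-1,\ A_0+2].$$
Since $|\Sigma_c|<1/2$, the crowd always stays in $I'$, and D.3 applies to every point of $I$. In the opinion scale, lengths are multiplied by $\eta/(m\rho)$. Choosing $L$ large at the outset gives the required bounds on $|I|$. Only the walker, the keeper and the crowd ever move. $\square$

## References

[1] M. H. DeGroot, Reaching a consensus, *J. Amer. Statist. Assoc.* 69 (1974).

[2] G. Deffuant, D. Neau, F. Amblard and G. Weisbuch, Mixing beliefs among interacting agents, *Adv. Complex Syst.* 3 (2000).

[3] R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis, and simulation, *J. Artif. Soc. Soc. Simul.* 5 (2002).

[4] C. Bernardo, C. Altafini, A. Proskurnikov and F. Vasca, Bounded confidence opinion dynamics: a survey, *Automatica* 159 (2024), 111302.

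[5] D. Acemoglu, G. Como, F. Fagnani and A. Ozdaglar, Opinion fluctuations and disagreement in social networks, *Math. Oper. Res.* 38 (2013).

[6] P. Frasca, C. Ravazzi, R. Tempo and H. Ishii, Gossips and prejudices: ergodic randomized dynamics in social networks, arXiv:1304.2268.

[7] J. Zhang, D. Yuan, L. Wang, C. Altafini and G. Shi, Dynamics of opinions with bounded confidence in social cliques: emergence of fluctuations, arXiv:2107.04948.

[8] J. Zhang and Y. Zhao, Limit state analysis on the un-repeated multiple selection bounded confidence model, *Kybernetika* 59 (2023), 254–272.

[9] J. Zhang, Y. Hong and X. Hu, Multiagent opinion dynamics of bounded confidence with nonlocal aggregative interaction, *SIAM J. Control Optim.* 55 (2017).

[10] S. R. Etesami and B. Touri, Heterogeneous Hegselmann-Krause dynamics need not converge, arXiv:2610.20783.

[11] P. Hegarty, D. Ognissanti and E. Wedin, Non-convergence in heterogeneous Hegselmann-Krause dynamics: the bounded influence model, arXiv:2610.37246.

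[12] F. Takens, Orbits with historic behaviour, or non-existence of averages, *Nonlinearity* 21 (2008).

[13] J.-P. Bouchaud, Weak ergodicity breaking and aging in disordered systems, *J. Phys. I France* 2 (1992).

[14] H. Kesten, The limit points of a normalized random walk, *Ann. Math. Statist.* 41 (1970).

[15] A. Nogueira, B. Pires and R. A. Rosales, Piecewise contractions defined by iterated function systems, arXiv:1408.1663.

[16] R. Durrett, *Probability: Theory and Examples*, Cambridge University Press.

[17] T. E. Harris, A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philos. Soc.* 56 (1960).
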